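\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\nato}{\mathbb{N}_0}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ack}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Consistency of Multidimensional P-Time Event Graphs\\ and Infinite-Weight Paths in $\nat^d$-Periodic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P-time event graphs (P-TEGs) model cyclic processes subject to time windows, and are called consistent when the windows can be met forever.
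We consider $d$-dimensional P-TEGs with loose initial conditions: unbounded arrays of identical cells, whose firings are indexed by $\nato^d$.
Their consistency amounts to the absence of infinite-weight paths in an $\nat^d$-periodic graph, a problem that has been solved for $d=1$.
We solve it in every dimension.
With rational data written in binary, consistency is decidable in polynomial time if $d\leq 2$, or if the underlying finite graph is strongly connected.
It belongs to coNP in general, and it is coNP-complete for every fixed $d\geq 3$.
We also determine how fast trajectories may have to grow.
A consistent system has a trajectory of at most quadratic growth if $d=2$, and one bounded by a fixed iterate of the Ackermann function of level $d-1$ if $d\geq3$.
Both the exponent $2$ and the level $d-1$ are optimal.
As an application to ordinary P-TEGs, one can decide in polynomial time whether all the finite arrays built from a given cell are consistent.
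\end{abstract}

\section{Introduction}

In a P-time event graph (P-TEG), every token has to leave its place within a prescribed time window.
The first question about such a model is whether it is \emph{consistent}, that is, whether all windows can be met forever.
Zorzenon, Komenda and Raisch~\cite{ZKR} reduced the search for periodic trajectories to the non-positive circuit weight problem (NCP) on a finite parametric graph.
They also proved that a period achieved by a trajectory that repeats after several firings is achieved by a 1-periodic one.
Consistency itself is by now well understood.
Under \emph{loose} initial conditions, which exempt the initial tokens from the windows, results of Lee and Park~\cite{LP} and Munier Kordon~\cite{Mun} show that a consistent P-TEG has a trajectory in which every transition fires at its own constant rate, and they give a polynomial-time test.
Zorzenon and Raisch~\cite{ZR1,ZR2} found a test that is strongly polynomial for markings in unary and also covers strict initial conditions.
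It detects \emph{infinite-weight paths}, i.e., pairs of nodes joined by paths of unbounded weight, in $\nat$-periodic graphs.

These results concern events that are numbered by a single integer.
Regular systems often need several integers: an operation in a line of identical stations has a job number and a station number, and an operation in a processor array or a loop nest has one index per direction.
Time windows between such events define an $\nat^d$-periodic graph.\footnote{Throughout, $d$ is the dimension. In~\cite{ZKR}, the same letter counts the firings after which a trajectory repeats.}
The case in which all weights equal $1$, so that there are precedences but no deadlines, is the scheduling problem for uniform recurrence equations of Karp, Miller and Winograd~\cite{KMW}.
Circuits and optimal paths in $\Z^d$-periodic graphs, which have no boundary, are treated in~\cite{KS,CM,HW}.
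To the best of our knowledge, no consistency test was available on $\nato^d$ for $d\geq2$ and weights of both signs.

The one-dimensional methods do not carry over.
Already for $d=2$, a consistent system may have no trajectory of linear growth (Section~\ref{su:example}).
Nor can the entries of the Kleene star be examined one at a time.
An $\nat^d$-periodic graph is the configuration graph of a vector addition system with states (VASS), a connection also noted in~\cite{ZR2}, and deciding whether a \emph{given} pair of nodes is joined by paths of unbounded weight is Ackermann-hard (Remark~\ref{re:vass}).
We show that it is much easier to decide whether \emph{some} pair is.
The table below lists our results, which assume loose initial conditions and rational data in binary.
The upper bounds hold for all $\nat^d$-periodic graphs, and the lower bounds hold already for $d$-dimensional P-TEGs.
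The first row was known.

\begin{center}
\begin{tabular}{lll}
\hline
Dimension & Deciding consistency & Growth needed in the worst case\\
\hline
$d=1$ & polynomial time & linear\\
$d=2$ & polynomial time & quadratic\\
$d\geq3$ & coNP-complete & level $d-1$ of the Ackermann hierarchy\\
\hline
\end{tabular}
\end{center}

Membership in coNP holds even if $d$ is part of the input, and the problem is then still polynomial for strongly connected graphs (Theorem~\ref{th:coNP}).
The examples of fastest growth are strongly connected.
Hence the test proves, in polynomial time, the existence of trajectories that must grow exponentially for $d=3$, like a tower of exponentials for $d=4$, and so on.
For strongly connected graphs we also extend the periodicity phenomenon of~\cite{ZKR}: if some trajectory grows subquadratically, then there is a 1-periodic one (Theorem~\ref{th:gap}).
Finally, Corollary~\ref{co:arrays} verifies, in polynomial time, an infinite family of ordinary P-TEGs at once.

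Several of our tools come from earlier work.
The ordering of paths in Theorem~\ref{th:tours} is due to Jan\v{c}ar~\cite{Jan}.
Our algorithm combines the decomposition by supports of~\cite{KMW,KS} with forward and backward saturation, as used for continuous Petri nets and VASS in~\cite{FH,BH}.
The decrease of rank in Lemma~\ref{le:rank} is an idea of Leroux and Schmitz~\cite{LS}, and the fast-growing examples adapt the weak computers of Mayr and Meyer~\cite{MM}.
The closest quantitative results concern the termination time of VASS, for which a gap between linear and quadratic growth~\cite{Bra}, a classification by fast-growing functions~\cite{KLV} and hardness without strong connectivity~\cite{AK} are known.
There, every step counts positively and only the start of a path is fixed.
Here, gains and losses cancel, and a path between two fixed nodes may go arbitrarily far from both.

We proceed as follows.
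Section~\ref{se:alg} collects facts on cones and on fast-growing functions.
Sections~\ref{se:graphs} and~\ref{se:PTEG} define periodic precedence graphs and multidimensional P-TEGs.
Section~\ref{se:tours} settles the complexity of consistency, Section~\ref{se:growth} studies the growth of trajectories, and Section~\ref{se:concl} lists open questions.

\subsection*{Notation}
We write $\nat=\{1,2,\ldots\}$ and $\nato=\nat\cup\{0\}$.
The unit vectors are $\ee_1,\ldots,\ee_d$, the norm $\|\cdot\|$ is the maximum norm, and $\supp z$ is the set of positions of the non-zero entries of $z$.
Vectors are compared entrywise.
All operations are those of standard algebra.
In Section~\ref{se:growth}, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend on the graph.

\section{Algebraic preliminaries}\label{se:alg}

\subsection{Polyhedral cones}

We refer to~\cite{Sch} for linear programming.
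Let $K=\{f\in\R^q\mid Qf\leq0\}$, where $Q$ is a rational matrix; an equation counts as two inequalities.
We say that $f$ satisfies the constraints of $K$ \emph{up to} $B\geq0$ if no entry of $Qf$ exceeds $B$.

\begin{lemma}\label{le:farkas}
Let the linear form $\ell$ be non-positive on $K$.
There is a constant $\kappa$ such that $\ell(f)\leq\kappa B$ whenever $f$ satisfies the constraints of $K$ up to $B$.
\end{lemma}
\begin{proof}
By Farkas' lemma, $\ell(f)=\mu^\intercal Qf$ for some $\mu\geq0$.
Let $\kappa$ be the sum of the entries of $\mu$.
\end{proof}

Given finitely many rational linear forms that are non-negative on $K$, we call a rational $f^*\in K$ \emph{generic} for them if each form is either positive at $f^*$ or zero on all of $K$.
A generic element can be computed in polynomial time: for each form $\ell$, look for $f\in K$ with $\ell(f)\geq1$, and add the vectors found.

\subsection{The Ackermann hierarchy}

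An exponent on a function denotes iteration.
For $N\in\nat$, let
\[
A_1(N)=2N,\qquad A_{j+1}(N)=A_j^N(1).
\]
Thus $A_2(N)=2^N$, and $A_3(N)$ is a tower of height $N$.
Let $\Ack_j$ be the class of functions $\varphi:\nat\to\nat$ such that $\varphi\leq A_j^c$ for some constant $c$.
In particular, $\Ack_1$ consists of the functions that are $O(N)$.

\begin{lemma}\label{le:ack}
The class $\Ack_j$ is closed under sums and composition, and under products if $j\geq2$.
It is contained in $\Ack_{j+1}$ and does not contain $A_{j+1}$.
If $\varphi\in\Ack_j$, then $N\mapsto\varphi^N(N)$ belongs to $\Ack_{j+1}$.
\end{lemma}
\begin{proof}
By induction, $A_j$ is increasing and $A_j(N)\geq2N$.
Hence $A_{j+1}(N)\geq A_j^c(2^{N-c})$ for $N\geq c$, which gives $A_j\leq A_{j+1}$ and $A_{j+1}\notin\Ack_j$.
The closure properties follow from monotonicity, $2N\leq A_j(N)$ and $N^2\leq A_2^2(N)$.
Finally, $A_j^{cN}(N)\leq A_j^{cN}(A_j^N(1))=A_{j+1}((c+1)N)$.
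\end{proof}

\section{Periodic precedence graphs}\label{se:graphs}

\begin{definition}[Static and periodic graphs]
A \emph{static graph} of dimension $d$ is a finite directed multigraph $G=(V,E)$ in which every arc $e$ has a \emph{shift} $s(e)\in\Z^d$ and a \emph{weight} $w(e)\in\Q$.
Its \emph{$\nat^d$-periodic graph} $G^\infty$ has node set $V\times\nato^d$.
For each arc $e$ from $j$ to $i$ and each $k$ with $k,k+s(e)\in\nato^d$, it has an arc of weight $w(e)$ from $(j,k)$ to $(i,k+s(e))$.
A \emph{solution} of $G$ is a family of real numbers $x_i(k)$ such that
\begin{equation}\label{eq:prec}
x_i(k+s(e))\geq x_j(k)+w(e)
\end{equation}
for all arcs of $G^\infty$.
If a solution exists, $G$ is \emph{consistent}.
\end{definition}

We call $k$ the \emph{index} and $\|k\|$ the \emph{norm} of node $(i,k)$.
Paths may be empty and may repeat nodes and arcs; a \emph{circuit} is a non-empty closed path.
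The shift $s(\rho)$ and weight $w(\rho)$ of a path $\rho$ are sums over its arcs, and $\chi(\rho)\in\nato^E$ counts how often each arc of $G$ is used.
A path of $G$ lifts to a path of $G^\infty$ that starts at index $k$ if $k+s(\rho')\geq0$ for all its prefixes $\rho'$.

Let $\Delta(N)\in[0,+\infty]$ be the supremal weight of the paths of $G^\infty$ whose two end nodes have norm at most $N$.
The next statement is a quantitative form of the infinite version of Gallai's theorem in~\cite[Theorem~2]{ZR2}.

\begin{proposition}\label{pr:gallai}
$G$ is consistent if and only if $\Delta(N)<+\infty$ for all $N$.
In that case, some solution satisfies $|x_i(k)|\leq\Delta(\|k\|)$, and every solution satisfies $\max_{i,\|k\|\leq N}|x_i(k)|\geq\Delta(N)/2$.
\end{proposition}
\begin{proof}
Summing~\eqref{eq:prec} along a path $\rho$ from $u$ to $v$ gives $w(\rho)\leq x(v)-x(u)$.
This proves necessity and the last claim.
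If $\Delta$ is finite, put
\[
x(v)=\sup\{w(\rho)-\Delta(\|u\|)\mid u\text{ is a node and }\rho\text{ is a path from }u\text{ to }v\}.
\]
The empty path gives $x(v)\geq-\Delta(\|v\|)$, and $w(\rho)\leq\Delta(\max(\|u\|,\|v\|))$ gives $x(v)\leq\Delta(\|v\|)$.
Appending an arc to $\rho$ proves~\eqref{eq:prec}.
\end{proof}

The \emph{reverse} of $G$ is obtained by reversing all arcs and negating all shifts.
This reverses the paths of $G^\infty$, so it preserves $\Delta$ and consistency.

\begin{remark}\label{re:vass}
Give weight $0$ to all arcs of $G$, and add a loop of shift $0$ and weight $1$ at node $i$.
The paths from $u$ to $(i,k)$ then have unbounded weight exactly when $(i,k)$ is reachable from $u$.
This is the reachability problem for VASS, which is Ackermann-hard when $d$ is part of the input~\cite{CO,Ler}.
\end{remark}

\subsection{Circulations}

For $f\in\R^E$, let $s(f)=\sum_ef_es(e)$ and $w(f)=\sum_ef_ew(e)$.
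For $F\subseteq E$, the vector $f|_F$ agrees with $f$ on $F$ and is zero elsewhere.
A \emph{circulation} is a vector $f\geq0$ whose inflow and outflow agree at every node.
It is a non-negative combination of vectors $\chi(c)$ of circuits $c$.
Its support therefore splits into node-disjoint, strongly connected sets of arcs, called \emph{blocks}, and a path within the support stays in one block.
By Euler's theorem, a rational circulation with exactly one block is a rational multiple of $\chi(c)$ for a single circuit $c$.

The \emph{rank} of $F\subseteq E$ is the dimension of the space spanned by the shifts of the circuits in $F$.

\begin{lemma}\label{le:rank}
Let $C$ be a strongly connected set of arcs, and let $f$ be a circulation with support $F\subsetneq C$.
If $\rank F=\rank C$, then some circulation on $C$ has the same shift as $f$ and a strictly larger support.
\end{lemma}
\begin{proof}
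Take a circuit $c$ in $C$ through an arc outside $F$, and write $s(c)=\sum_i\mu_is(c_i)$ with circuits $c_i$ in $F$.
For small $\varepsilon>0$, the vector $f+\varepsilon(\chi(c)-\sum_i\mu_i\chi(c_i))$ has the required properties.
\end{proof}

\begin{lemma}[After~\cite{KMW,KS}]\label{le:kmw}
Let $F$ be the support of a circulation and let $X\subseteq J\subseteq\{1,\ldots,d\}$.
One can decide in polynomial time whether some circuit $c$ in $F$ satisfies
\begin{equation}\label{eq:sat}
\supp s(c)\subseteq J,\qquad s(c)_a\geq0\ \text{ for all }a\notin X,\qquad \supp s(c)\not\subseteq X,
\end{equation}
and, if so, compute $\supp s(c)$ for one such circuit.
\end{lemma}
\begin{proof}
For each block $C$ of $F$, consider the cone of circulations $g$ on $C$ whose shift satisfies the first two conditions.
Let $g^*$ be generic for the forms $g_e$, $e\in C$, and $s(g)_a$, $a\notin X$.
If $\supp g^*=C$, then $g^*$ is a multiple of some $\chi(c)$, and either $c$ satisfies~\eqref{eq:sat} or no circuit in $C$ does.
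Otherwise, all candidates in $C$ lie in $\supp g^*$, and we continue with the blocks of this set.
Each continuation discards an arc, so there are at most $|F|$ of them.
\end{proof}

\section{Multidimensional P-time event graphs}\label{se:PTEG}

\subsection{General description}

\begin{definition}
A \emph{$d$-dimensional P-TEG} has finitely many transitions $t_1,\ldots,t_n$ and finitely many places.
Each place $p$ has one upstream transition, one downstream transition, a vector $m(p)\in\nato\times\Z^{d-1}$, and an interval $[\tau^-_p,\tau^+_p]$ with $0\leq\tau^-_p\leq\tau^+_p$, $\tau^-_p\in\Q$ and $\tau^+_p\in\Q\cup\{+\infty\}$.
\end{definition}

These data describe an array of identical cells, one at each point of $\nato^{d-1}$.
Every cell contains a copy of each transition.
A copy of place $p$ initially holds $m(p)_1$ tokens, and leads from a cell to the cell at offset $(m(p)_2,\ldots,m(p)_d)$, provided that the latter exists.
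For $L\in\nato$, the \emph{array of size $L$} is the ordinary P-TEG formed by the cells in $\{0,\ldots,L\}^{d-1}$ and the places between their transitions.

\subsection{Dynamics and static graph}

Let $x_i(k)\in\R$ be the time of firing number $k_1+1$ of the copy of $t_i$ in cell $(k_2,\ldots,k_d)$.
The trajectory $x$ is \emph{consistent} if $x_i(k+\ee_1)\geq x_i(k)$ for all $i$ and $k$, and if, for every place $p$ from $t_j$ to $t_i$,
\begin{equation}\label{eq:dyn}
\tau_p^-\leq x_i(k+m(p))-x_j(k)\leq\tau_p^+\qquad\text{whenever }k,\,k+m(p)\in\nato^d.
\end{equation}
The P-TEG is consistent if it has a consistent trajectory.
Nothing is required of the initial tokens, so the initial conditions are loose.
For $d=1$, these are the dynamics of~\cite{ZKR}, with arbitrary markings.

The consistent trajectories are the solutions of the following static graph on $\{1,\ldots,n\}$.
A place $p$ from $t_j$ to $t_i$ gives an arc from $j$ to $i$ of shift $m(p)$ and weight $\tau_p^-$.
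If $\tau_p^+$ is finite, it also gives an arc from $i$ to $j$ of shift $-m(p)$ and weight $-\tau_p^+$.
Finally, every node has a loop of shift $\ee_1$ and weight $0$.
We call a static graph \emph{monotone} if it has these loops.

\begin{proposition}\label{pr:sim}
From a monotone static graph $G$, one can construct in polynomial time a P-TEG of the same dimension whose transitions include the nodes of $G$, and whose consistent trajectories, restricted to these nodes, are exactly the solutions of $G$.
If $G$ is strongly connected, so is the static graph of the P-TEG.
\end{proposition}
\begin{proof}
For each arc $e$ from $j$ to $i$, split $s(e)=s^+-s^-$ and $w(e)=w^+-w^-$ into positive and negative parts.
Add a transition $t_e$, a place from $t_e$ to $t_j$ with vector $s^-$ and interval $[w^-,w^-]$, and a place from $t_e$ to $t_i$ with vector $s^+$ and interval $[w^+,+\infty]$.
The first place forces $x_e(k)=x_j(k+s^-)-w^-$, which is non-decreasing in $k_1$ if $x_j$ is.
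The second then requires $x_i(k+s^+)\geq x_j(k+s^-)+w(e)$ for all $k\in\nato^d$, which is~\eqref{eq:prec}.
The new static graph has arcs from $j$ to $t_e$ and from $t_e$ to $i$, so strong connectivity is preserved.
\end{proof}

We therefore prove upper bounds for arbitrary static graphs, and lower bounds for monotone ones.

\section{Consistency and tours}\label{se:tours}

In a finite precedence graph, the obstruction to consistency is a circuit of positive weight.
In a periodic graph, it is a sequence of circuits that leaves the origin and returns to it without leaving the orthant.

\begin{definition}[Tour]
A \emph{tour} of $G$ is a sequence of circuits $c_1,\ldots,c_r$, $r\geq0$, with positive rational multipliers $\theta_1,\ldots,\theta_r$, such that each circuit is reachable in $G$ from the previous one and the \emph{levels}
\[
z_l=\theta_1s(c_1)+\cdots+\theta_ls(c_l),\qquad 0\leq l\leq r,
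\]
satisfy $z_l\geq0$ and $z_r=0$.
Its \emph{flow} is $f=\sum_l\theta_l\chi(c_l)$, and its \emph{weight} is $w(f)$.
\end{definition}

\begin{theorem}\label{th:tours}
A static graph is consistent if and only if it has no tour of positive weight.
\end{theorem}
\begin{proof}
Given a tour of positive weight, scale its multipliers to integers and choose paths $\pi_l$ from the initial node of $c_l$ to that of $c_{l+1}$.
For $M\in\nat$, consider the path $c_1^{M\theta_1}\pi_1\cdots\pi_{r-1}c_r^{M\theta_r}$.
The shift of each prefix differs from a convex combination of two vectors $Mz_{l-1},Mz_l\geq0$ by at most an integer $R$ that is independent of $M$.
Hence the path lifts from index $(R,\ldots,R)$.
Its end node does not depend on $M$, and its weight tends to $+\infty$.
By Proposition~\ref{pr:gallai}, $G$ is inconsistent.

Conversely, let $\Delta(N)=+\infty$.
Then two fixed nodes are joined by an infinite sequence of paths of strictly increasing weights.
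Encode each path as a word over $E\times\nato^d$, recording every arc together with the index from which it starts.
Order the letters by $(e,k)\leq(e',k')$ if $e=e'$ and $k\leq k'$.
By the lemmas of Dickson and Higman~\cite{Hig}, in every infinite sequence of such words, some word is dominated letter by letter by a subsequence of a later word.
Thus the sequence contains a path $\rho=e_1\cdots e_q$ and a later path $\rho'=c_0e_1c_1\cdots e_qc_q$, where the index at which $e_l$ starts in $\rho'$ exceeds the one in $\rho$ by some $\delta_l\geq0$.
Put $\delta_0=\delta_{q+1}=0$.
Since $\rho$ and $\rho'$ have the same end nodes, each $c_l$ is closed in $G$ and has shift $\delta_{l+1}-\delta_l$.
The non-empty $c_l$, with multipliers $1$, form a tour of weight $w(\rho')-w(\rho)>0$.
\end{proof}

This proof bounds neither the number nor the length of the circuits.
We now show how to find tours without writing them down.

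\subsection{Tours along a chain}\label{su:chain}

By a \emph{component} we mean a strongly connected component of $G$, possibly a single node without arcs.
A \emph{chain} is a sequence $S_1,\ldots,S_h$ of distinct components, each reachable from the previous one.
Every tour runs along some chain, in the sense that its circuits lie in these components.

Fix a chain, and let $E_l$ be the set of arcs inside $S_l$.
The circuits of a tour that lie in $S_l$ are consecutive, and form its \emph{stage} $l$, which may be empty.
The levels of a stage include the one from which it starts.
For $f\in\R^E$, put
\[
y_l(f)=s(f|_{E_1\cup\cdots\cup E_l}),\qquad y_0(f)=0.
\]
If $f$ is the flow of a tour, then stage $l$ leads from level $y_{l-1}(f)$ to level $y_l(f)$.

The algorithm maintains a \emph{state}, which consists of a set $F\subseteq E_1\cup\cdots\cup E_h$ that is the support of a circulation, and of sets $J_1,\ldots,J_h\subseteq\{1,\ldots,d\}$.
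We write $F_l=F\cap E_l$.
The state defines the cone $K$ of circulations $f$ with support in $F$ such that
\begin{align}
&y_l(f)\geq0\ \text{ for all }l,\qquad y_h(f)=0,\label{eq:K1}\\
&\supp y_{l-1}(f)\subseteq J_l,\qquad \supp s(f|_C)\subseteq J_l\quad\text{for all }l\text{ and all blocks }C\text{ of }F_l.\label{eq:K2}
\end{align}
Let $f^*\in K$ be generic for the forms $f_e$ and $y_l(f)_a$, and let $Y_l=\supp y_l(f^*)$.
By~\eqref{eq:K2}, both $Y_{l-1}$ and $Y_l$ are contained in $J_l$.

The \emph{forward set} $X_l^+$ is computed as follows.
Start from $X=Y_{l-1}$ and, as long as a circuit $c$ in $F_l$ satisfies~\eqref{eq:sat} with $J=J_l$, add $\supp s(c)$ to $X$.
The \emph{backward set} $X_l^-$ is computed in the same way, starting from $Y_l$ and with $-s$ in place of $s$.

Initially, $F=E_1\cup\cdots\cup E_h$ and $J_l=\{1,\ldots,d\}$ for all $l$.
We apply the following rules, one at a time and recomputing $K$ and $f^*$ after each, until none of them changes the state:
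\begin{itemize}
\item[(R1)] replace $F$ by $\supp f^*$;
\item[(R2)] replace some $J_l$ by $X_l^+$;
\item[(R3)] replace some $J_l$ by $X_l^-$.
\end{itemize}

\begin{proposition}\label{pr:chain}
The algorithm ends in polynomial time.
In its final state:
\begin{itemize}
\item[(i)] the flow of every tour along the chain belongs to $K$;
\item[(ii)] for all rational $g\in K$ and rational $\varepsilon>0$, the vector $g+\varepsilon f^*$ is the flow of a tour along the chain.
\end{itemize}
In particular, the chain carries a tour of positive weight if and only if $w(f)>0$ for some $f\in K$.
\end{proposition}
\begin{proof}
Each change shrinks $F$ or some $J_l$, so there are at most $|E|+hd$ changes.
Each one takes polynomial time, by linear programming and Lemma~\ref{le:kmw}.

(i) We prove the following invariant: every tour along the chain uses only arcs of $F$, and all levels of its stage $l$ have support in $J_l$.
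This holds initially.
It implies that the flow of the tour is in $K$, because each circuit of stage $l$ lies in one block of $F_l$ and its shift is proportional to a difference of two levels.
Hence (R1) preserves the invariant.
For (R2), the first level of stage $l$ has support in $Y_{l-1}\subseteq X_l^+$.
Suppose that the current level has support in $X_l^+$.
The next circuit $c$ of the stage has $\supp s(c)\subseteq J_l$, and $s(c)$ is non-negative outside $X_l^+$ because the next level is.
Since $X_l^+$ cannot be enlarged, $\supp s(c)\subseteq X_l^+$.
So the next level has support in $X_l^+$ as well.
For (R3), read the stage backwards.

(ii) Let $f=g+\varepsilon f^*$.
Then $\supp f=F$ and $\supp y_l(f)=Y_l$ for all $l$.
It suffices to construct, for each $l$, a stage with flow $f|_{F_l}$ that leads from $y_{l-1}(f)$ to $y_l(f)$ through non-negative levels.

Start from $y_{l-1}(f)$ and use, in order, the circuits from the computation of $X_l^+$.
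Each has a shift that is non-negative outside the support of the current level.
If its multiplier is small enough, the level stays non-negative and its support grows exactly as $X$ did.
Since $X_l^+=J_l$, we arrive at a level $z$ with support $J_l$.
In the same way, $X_l^-=J_l$ yields circuits that lead from a level $z'$ with support $J_l$ to $y_l(f)$.
We take all these multipliers so small that the total flow $f'$ of the two sequences is less than $f$ on every arc of $F_l$.

The remainder $f''=f|_{F_l}-f'$ is a circulation with support $F_l$ and shift $z'-z$.
For each block $C$ of $F_l$, Euler's theorem gives $f''|_C=\theta_C\chi(c_C)$ for a circuit $c_C$.
The shift of $c_C$ has support in $J_l$, because this is true of $s(f|_C)$ and of the shifts of the circuits that make up $f'$.
Starting from $z$, go $M$ times through the list of circuits $c_C$, with multipliers $\theta_C/M$.
This has flow $f''$ and ends at $z'$.
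All levels on the way vanish outside $J_l$, and are within $O(1/M)$ of the segment from $z$ to $z'$.
On that segment, the coordinates in $J_l$ are bounded away from zero.
For large $M$, all levels are therefore non-negative.

The last claim follows from (i) and (ii), since rational points are dense in $K$.
\end{proof}

\begin{remark}\label{re:rank}
In every state of the algorithm, either $F_l=E_l$ or $\rank F_l\leq d-1$.
Indeed, as long as $F_l=E_l$, this set has at most one block, so~\eqref{eq:K1} and~\eqref{eq:K2} depend on $f|_{E_l}$ only through its shift.
When (R1) first shrinks $F_l$, the rank must drop by Lemma~\ref{le:rank}, because $f^*$ has maximal support.
Afterwards, $F_l$ only shrinks.
\end{remark}

\subsection{Complexity}

All numbers in the input are written in binary.

\begin{theorem}\label{th:coNP}
With $d$ part of the input, consistency of static graphs, and hence of $d$-dimensional P-TEGs, belongs to coNP.
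It is decidable in polynomial time if the components of the static graph form a single chain, in particular if the graph is strongly connected.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:tours}, the graph is inconsistent if and only if some chain carries a tour of positive weight.
By Proposition~\ref{pr:chain}, a given chain can be tested in polynomial time.
\end{proof}

\begin{remark}
One may also require that no firing precede a common starting time.
To express this, add a node with loops of shifts $\pm\ee_1,\ldots,\pm\ee_d$ and with an arc of shift $0$ to every other node, all of weight $0$.
A single chain remains a single chain, so Theorem~\ref{th:coNP} covers this variant too.
\end{remark}

From dimension three on, choosing the chain is hard.

\begin{theorem}\label{th:hard}
For every fixed $d\geq3$, consistency of $d$-dimensional P-TEGs is coNP-complete.
\end{theorem}
\begin{proof}
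The following problem is NP-complete~\cite[problem SP14]{GJ}: given positive integers $g_1,\ldots,g_q$ and $T_1$, decide whether $\prod_{i\in I}g_i=T_1$ for some set $I$.
We may assume that $T_1$ divides $\Gamma=g_1\cdots g_q$.
Put $T_2=\Gamma/T_1$ and $\pi_i=(q-i)\Gamma$.

Our graph has a source, a sink, and nodes $u_{i,a},v_{i,a}$ for $1\leq i\leq q$ and $a\in\{1,2\}$.
Arcs of shift $0$ and weight $0$ lead from the source to $u_{1,a}$, from $u_{i,a}$ to $v_{i,a}$, from $v_{i,a}$ to both $u_{i+1,1}$ and $u_{i+1,2}$ if $i<q$, and from $v_{q,a}$ to the sink.
Every node has a loop of shift $-\ee_1$ and weight $0$, and one more loop:
\[
\begin{array}{l|cccc}
\text{node}&\text{source}&u_{i,a}&v_{i,a}&\text{sink}\\\hline
\text{shift}&\ee_1+\ee_2&\ee_3-\ee_a&g_i\ee_a-\ee_3&-T_1\ee_1-T_2\ee_2\\
\text{weight}&-\Gamma&-\pi_i&\pi_i&\Gamma+1
\end{array}
\]
The reverse of this graph is monotone.
By Proposition~\ref{pr:sim} and Theorem~\ref{th:tours}, it is enough to show that a tour of positive weight exists if and only if $I$ does.

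Given $I$, let $a_i=1$ for $i\in I$ and $a_i=2$ otherwise.
Use the loop of the table at the source once.
For $i=1,\ldots,q$, use those at $u_{i,a_i}$ and $v_{i,a_i}$, both with multiplier equal to the value that coordinate $a_i$ has before this step.
This multiplies that coordinate by $g_i$ at total weight $0$.
We reach level $T_1\ee_1+T_2\ee_2$, and one loop at the sink completes a tour of weight $1$.

Now suppose that no $I$ exists.
Any tour runs along a path from source to sink, given by choices $a_1,\ldots,a_q$.
Let $P_a$ be the product of the $g_i$ with $a_i=a$.
Since $P_1P_2=T_1T_2$ and $P_1\neq T_1$, some $b\in\{1,2\}$ satisfies $P_b+1\leq T_b$.
Let $\gamma_i=\Gamma/\prod_{j\leq i,\,a_j=b}g_j$.
Let $\pi_i'=\pi_i+\gamma_{i-1}$ if $a_i=b$, and $\pi_i'=\pi_i$ otherwise.
Assign a vector $\mu\geq0$ to each node of the path:
\[
\begin{array}{l|cccc}
\text{node}&\text{source}&u_{i,a_i}&v_{i,a_i}&\text{sink}\\\hline
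\mu&\Gamma\ee_b+q\Gamma\ee_3&\gamma_{i-1}\ee_b+\pi_i'\ee_3&\gamma_i\ee_b+\pi_i'\ee_3&\gamma_q\ee_b
\end{array}
\]
These vectors are non-increasing along the path, because $\pi_i\leq\pi_i'\leq\pi_{i-1}$.
Every loop $e$ at a node of the path satisfies $w(e)+\mu^\intercal s(e)\leq0$.
This is clear for the loops of shift $-\ee_1$ and weight $0$.
For the loops of the table, it holds with equality except at the sink, where it reads $\Gamma+1\leq\Gamma T_b/P_b$ and follows from $P_b+1\leq T_b$ and $P_b\leq\Gamma$.
Each circuit $c_l$ of the tour consists of loops at one node; let $\mu_l$ be the vector of that node.
The weight of the tour is then at most
\[
-\sum_{l=1}^r\mu_l^\intercal(z_l-z_{l-1})=\sum_{l=1}^{r-1}(\mu_{l+1}-\mu_l)^\intercal z_l\leq0.\qedhere
\]
\end{proof}

In lower dimensions, the chain can be assembled from short pieces.
For fixed circuits $c_1,\ldots,c_r$, the vectors $\theta\geq0$ that give non-negative levels and $z_r=0$ form a pointed rational cone.
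We call a tour \emph{extreme} if its multipliers span an extreme ray of this cone.
If there is a tour of positive weight, then there is an extreme one: choose an extreme ray of positive weight and delete the circuits whose multiplier is zero.
An extreme tour has the following property:
\begin{equation}\label{eq:extreme}
\text{if $\mu\neq0$ and both $\theta\pm\varepsilon\mu$ lie in the cone for some $\varepsilon>0$, then no entry of $\mu$ is zero.}
\end{equation}
Indeed, such a $\mu$ must be proportional to $\theta$.

\begin{theorem}\label{th:two}
For $d\leq2$, consistency of static graphs, and hence of $d$-dimensional P-TEGs, is decidable in polynomial time.
\end{theorem}
\begin{proof}
We may assume $d=2$.
Put $\ee_0=0$.
Let $a,b\in\{0,1,2\}$, and let $\mathcal S$ be a chain of at most three components.
A \emph{leg} of type $(a,\mathcal S,b)$ consists of rationals $\alpha,\beta>0$ and a sequence of circuits with multipliers along $\mathcal S$ that leads from level $\alpha\ee_a$ to level $\beta\ee_b$ through non-negative levels.
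Writing $\omega$ for its weight, we define
\[
\Phi_{a,\mathcal S,b}(\nu)=\sup\frac{\omega+\alpha\nu}{\beta},\qquad\nu\in\Q\cup\{\pm\infty\},
\]
where the supremum is over the legs of this type, and is $-\infty$ if there are none.

To evaluate $\Phi$, extend $\mathcal S$ by a new first node with a loop of shift $\ee_a$ and a new last node with a loop of shift $-\ee_b$, both of weight $0$.
The legs correspond to the tours along the extended chain that use both loops, and $\alpha,\beta$ are the flows on these loops.
By Proposition~\ref{pr:chain}, legs exist if and only if both loops belong to the final set $F$.
This settles the cases $\nu=\pm\infty$.
If legs exist and $\nu$ is rational, the same proposition shows that $\Phi(\nu)$ is the value of the linear program $\sup\{w(f)+\nu\alpha(f)\mid f\in K,\ \beta(f)=1\}$.

We compute numbers $\nu(S,b)$ for all components $S$, in topological order.
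Let $\nu(S,b)$ be the largest of the values
\[
\Phi_{0,\mathcal S,b}(0)\qquad\text{and}\qquad\Phi_{a,\mathcal S,b}(\nu(S',a)),
\]
where $\mathcal S$ ends in $S$, $a\in\{0,1,2\}$, and $S'\neq S$ is a component from which the first component of $\mathcal S$ is reachable, possibly that component itself.
A finite optimum is attained at a vertex of a polyhedron that does not depend on $\nu$.
Every finite $\nu(S,b)$ therefore has the form $\omega_1+\alpha_1(\omega_2+\alpha_2(\cdots))$, with depth at most $|V|$ and coefficients of polynomial size.
So the computation takes polynomial time.
We claim that a tour of positive weight exists if and only if $\nu(S,0)>0$ for some $S$.

For every real $\eta<\nu(S,b)$, there is a concatenation of legs that starts at level $0$, uses only components from which $S$ is reachable, ends at a level $\beta\ee_b$ with $\beta>0$, and has weight greater than $\eta\beta$.
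This follows by induction: choose a nearly optimal last leg, and rescale a nearly optimal concatenation for $(S',a)$ so that its $\beta$ equals the $\alpha$ of that leg.
With $b=0$ and $\eta=0$, we obtain one direction of the claim.

Conversely, take an extreme tour of positive weight.
If $r\leq3$, it is a single leg of type $(0,\mathcal S,0)$, and we are done.
Let $r\geq4$, and call $l\in\{1,\ldots,r\}$ \emph{axial} if $z_l$ has a zero entry.
Note that $r$ is axial.
If neither $l$ nor $l+1$ were axial, a linear dependence $\mu$ among $s(c_l),s(c_{l+1}),s(c_{l+2})$ would change only the strictly positive levels $z_l,z_{l+1}$, contradicting~\eqref{eq:extreme}.

For each component that contains some $c_l$ with $l$ axial, cut the tour after the last such $l$.
Consider a resulting piece, and let $S$ be the component of its last circuit.
All its circuits with an axial number lie in $S$, since there would otherwise be a cut inside the piece.
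One of its first two circuits has an axial number.
Hence all its circuits, except possibly the first, lie in $S$.
Write the level at each cut as $\beta\ee_b$, with $\beta=1$ and $b=0$ if the level is zero.
The pieces are then legs, and they end in distinct components.
By induction, the weight accumulated up to a cut is at most $\beta\,\nu(S,b)$.
At the last cut, this gives $\nu(S,0)>0$.
\end{proof}

\begin{corollary}\label{co:arrays}
Given a $d$-dimensional P-TEG, with $d$ part of the input, one can decide in polynomial time whether its arrays of all sizes $L\in\nato$ are consistent.
\end{corollary}
\begin{proof}
In the static graph, add for each $a\in\{2,\ldots,d\}$ a coordinate $k_a'$ on which every arc $e$ has shift $-s(e)_a$.
Arcs preserve the sums $L_a=k_a+k_a'$.
The new periodic graph is therefore the disjoint union, over all $L_2,\ldots,L_d$, of the restrictions of the old one to $k_2\leq L_2,\ldots,k_d\leq L_d$.
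It is consistent if and only if all arrays are.

In the new graph, all levels of a tour are multiples of $\ee_1$.
Consider an extreme tour of positive weight.
If $z_1=0$, then~\eqref{eq:extreme} with $\mu=(1,0,\ldots,0)$ gives $r=1$.
Otherwise, a linear dependence between $s(c_1)$ and $s(c_2)$ gives $r=2$.
It thus suffices to apply Proposition~\ref{pr:chain} to the chains of at most two components.
\end{proof}

\section{Periodic trajectories and growth}\label{se:growth}

A solution is \emph{1-periodic} if $x_i(k)=v_i+\lambda^\intercal k$ for some $v\in\R^V$ and $\lambda\in\R^d$.
For such $x$, condition~\eqref{eq:prec} becomes
\begin{equation}\label{eq:ncp}
v_i\geq v_j+w(e)-\lambda^\intercal s(e)\qquad\text{for every arc $e$ from $j$ to $i$}.
\end{equation}
Finding the admissible vectors $\lambda$ is thus an NCP with $d$ parameters, in the terminology of~\cite{ZKR}.

\begin{theorem}\label{th:gap}
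If $G$ is strongly connected and has no 1-periodic solution, then every solution satisfies $\max_{i,\|k\|\leq N}|x_i(k)|=\Omega(N^2)$.
\end{theorem}
\begin{proof}
Since~\eqref{eq:ncp} is infeasible, Farkas' lemma gives an integer circulation $f$ with $s(f)=0$ and $w(f)>0$.
Write $f=\sum_i\chi(c_i)$, and let $\pi$ be a circuit through all nodes.
Inserting $M$ copies of each $c_i$ into $\pi$ gives a circuit of shift $s(\pi)$ and length $O(M)$.
Repeat this circuit $M$ times.
All prefixes of the resulting path have shift $O(M)$, so it lifts to a path whose nodes have norm $O(M)$.
Its weight is $M^2w(f)+Mw(\pi)$.
Hence $\Delta(N)=\Omega(N^2)$, and Proposition~\ref{pr:gallai} applies.
\end{proof}

To bound $\Delta$ from above, we first consider graphs in which no circuit raises one coordinate without lowering another.

\begin{lemma}\label{le:onesided}
Let $H$ be a strongly connected static graph, of any dimension, whose set of arcs has rank $g$.
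Suppose that every circuit $c$ with $s(c)\geq0$ has $s(c)=0$.
Then there is $\varphi\in\Ack_{\max(1,g-1)}$ such that, for all $N\in\nat$, every node of $H^\infty$ reachable from a node of norm at most $N$ has norm at most $\varphi(N)$.
\end{lemma}
\begin{proof}
We use induction on $g$.
Let $K_0$ be the cone of circulations $f$ with $s(f)\geq0$.
If a path $\rho$ starts at norm at most $N$, then $\chi(\rho)$ satisfies the constraints of $K_0$ up to $N$.
If $s$ vanishes on $K_0$, Lemma~\ref{le:farkas} gives $\|s(\rho)\|=O(N)$, and we are done.

Otherwise, choose a rational $f\in K_0$ of maximal support $F$ with $s(f)\neq0$.
The set $F$ misses an arc of $H$, since otherwise Euler's theorem would give a circuit that violates the hypothesis.
By Lemma~\ref{le:rank}, $\rank F\leq g-1$.
Moreover, $\rank F\geq2$.
Indeed, if the shifts of all circuits in $F$ were multiples of $s(f)$, one of them would be a positive multiple, again violating the hypothesis.
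So $g\geq3$, and the induction hypothesis gives a bound in $\Ack_{g-2}$ for each block of $F$.

By Lemma~\ref{le:farkas}, $\rho$ uses arcs outside $F$ only $O(N)$ times.
Each of them raises the norm by at most a constant, and between them $\rho$ stays in one block.
The final norm is therefore bounded by $O(N)$ iterations of a function in $\Ack_{g-2}$, starting from $N$.
By Lemma~\ref{le:ack}, this bound is in $\Ack_{g-1}$.
\end{proof}

\begin{theorem}\label{th:upper}
Every consistent static graph of dimension $d$, and hence every consistent $d$-dimensional P-TEG, has a solution such that $\max_{i,\|k\|\leq N}|x_i(k)|$ is $O(N)$ if $d=1$, is $O(N^2)$ if $d=2$, and is bounded by a function in $\Ack_{d-1}$ if $d\geq3$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:gallai}, we have to bound the weight of a path $\rho$ of $G^\infty$ whose end nodes have norm at most $N\in\nat$.
There are finitely many chains, so we may fix the chain $S_1,\ldots,S_h$ of the components visited by $\rho$.
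We call the part of $\rho$ inside $S_l$ its stage $l$, and use the notation of Section~\ref{su:chain}.

\smallskip
\emph{Case $d\geq3$.}
Call a state of the algorithm \emph{controlled} if there is a function $B\in\Ack_{d-1}$, with $B=B(N)\geq N$, such that for all $N$ and all such paths $\rho$:
\begin{itemize}
\item[(a)] $\rho$ uses arcs outside $F$ at most $B$ times;
\item[(b)] throughout stage $l$, the coordinates outside $J_l$ are at most $B$.
\end{itemize}
The initial state is controlled.
We show that the three rules preserve this property.

In a controlled state, $f=\chi(\rho)|_F$ satisfies the constraints of $K$ up to $O(B^2)$.
Indeed, by (a), inflow and outflow agree up to $O(B)$.
Also by (a), $y_{l-1}(f)$ and $y_l(f)$ are within $O(B)$ of the first and the last index of stage $l$, respectively.
Together with (b), this gives~\eqref{eq:K1} and the first part of~\eqref{eq:K2} up to $O(B)$.
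For a block $C$ of $F_l$, the vector $s(f|_C)$ is the sum of the shifts of at most $B+1$ subpaths of stage $l$.
Each of them changes a coordinate outside $J_l$ by at most $B$, which gives the second part of~\eqref{eq:K2} up to $O(B^2)$.

By Lemma~\ref{le:farkas}, every linear form that vanishes on $K$ is $O(B^2)$ at $f$.
In particular, arcs outside $\supp f^*$ are used $O(B^2)$ times, so (R1) leads to a controlled state.
Likewise, the coordinates outside $Y_{l-1}$ are $O(B^2)$ at the start of stage $l$, and those outside $Y_l$ are $O(B^2)$ at its end.

For (R2), we have to bound the coordinates outside $X_l^+$ during stage $l$.
Replace the index $k$ by the vector formed by
\[
k_a\quad(a\notin X_l^+)\qquad\text{and}\qquad B-k_a\quad(a\notin J_l),
\]
and let the new shift of an arc $e$ consist of the corresponding numbers $s(e)_a$ and $-s(e)_a$.
The new shifts do not depend on $N$.
They are linear functions of the old ones, so ranks do not increase.
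The new index is non-negative throughout stage $l$, and has norm $O(B^2)$ at its start.
A circuit in $F_l$ whose new shift is non-negative satisfies the first two conditions of~\eqref{eq:sat} with $J=J_l$ and $X=X_l^+$.
Since $X_l^+$ cannot be enlarged, its new shift is zero.
Hence Lemma~\ref{le:onesided} applies to each block of $F_l$ with the new shifts.

If $F_l=E_l$, stage $l$ is a single node or stays in one block, of rank at most $d$.
One application of the lemma gives a bound in $\Ack_{d-1}$.
Otherwise, by Remark~\ref{re:rank}, all blocks of $F_l$ have rank at most $d-1$, and the lemma gives a function in $\Ack_{d-2}$ for each of them.
Stage $l$ consists of at most $B+1$ subpaths, each empty or inside one block, separated by single arcs.
The new norm is therefore bounded by $B+1$ iterations of a function in $\Ack_{d-2}$, starting from $O(B^2)$.
By Lemma~\ref{le:ack}, this is again a function of $N$ in $\Ack_{d-1}$.
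So (R2) leads to a controlled state.
For (R3), apply the same argument to the reversed stage.

The final state is thus controlled.
As $G$ is consistent, $w$ is non-positive on the final cone $K$, by Theorem~\ref{th:tours} and Proposition~\ref{pr:chain}.
Lemma~\ref{le:farkas} and (a) now give $w(\rho)\leq O(B^2)$.

\smallskip
\emph{Case $d\leq2$.}
Let $K$ and $f^*$ belong to the initial state, and put $F=\supp f^*$.
Condition~\eqref{eq:K2} is void, so the restriction of $\chi(\rho)$ to $E_1\cup\cdots\cup E_h$ satisfies the constraints of $K$ up to $O(N)$.
Hence $\rho$ uses arcs outside $F$ only $O(N)$ times.
By Remark~\ref{re:rank}, either $F_l=E_l$ or $\rank F_l\leq d-1$.

Call a line through the origin \emph{mixed} if it is spanned by a vector with one positive and one negative entry.
Call $l$ \emph{confined} if $y_{l-1}(f^*)=0$ and the shifts of the circuits in $F_l$ span a mixed line.
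This cannot happen for $d=1$.
A confined stage of $\rho$ starts at norm $O(N)$, by Lemma~\ref{le:farkas}.
A path inside a block can be closed by a path of bounded length, so its shift is within $O(1)$ of the line.
All indices of the stage are therefore within $O(N)$ of the line.
Being non-negative, they have norm $O(N)$.
The stage thus visits $O(N^2)$ distinct nodes.
Since $G^\infty$ has no circuit of positive weight, the weight of the stage is at most $O(N^2)$.

It remains to show that the other stages have total weight at most $O(N)$.
By Lemma~\ref{le:farkas}, it suffices to prove that
\[
w'(f)=\sum_{l\text{ not confined}}w(f|_{E_l})
\]
is non-positive on $K$.
By continuity, we may take $f=g+\varepsilon f^*$ with rational $g\in K$ and rational $\varepsilon>0$.
We construct a tour of weight $w'(f)$; Theorem~\ref{th:tours} then completes the proof.

If $l$ is confined, then $y_{l-1}(f)=0$ and $y_l(f)$ is a non-negative point of a mixed line.
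So $y_l(f)=0$, and we leave this stage empty.
For the other $l$, we go from $y_{l-1}(f)$ to $y_l(f)$ with flow $f|_{E_l}$, as follows.
If $F_l=E_l$, at most one circuit is needed, by Euler's theorem.
Otherwise, decompose $f|_{E_l}$ into circuits with multipliers; their shifts span a space of dimension at most $1$.
If these shifts are multiples of a non-negative vector, use the non-negative multiples first.
Every level is then at least $y_{l-1}(f)$ or at least $y_l(f)$.
In the remaining case, the shifts span a mixed line and $y_{l-1}(f)\neq0$.
The parallel line through $y_{l-1}(f)$ meets the quadrant in a segment of positive length, which contains $y_l(f)$.
Split the multipliers so that every step is shorter than half of this segment.
As long as steps in both directions remain, one of them keeps the level in the segment.
The steps left after that move monotonically to $y_l(f)$.
\end{proof}

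Neither the exponent for $d=2$ nor the level of the hierarchy for $d\geq3$ can be lowered.
The first fact is shown in Section~\ref{su:example}.
The second follows from the next theorem, as $A_{d-1}\notin\Ack_{d-2}$.

\begin{theorem}\label{th:lower}
For every $d\geq3$, there is a consistent $d$-dimensional P-TEG with a strongly connected static graph and a transition $t_i$ such that every consistent trajectory satisfies
\[
x_i(\ee_1+N\ee_d)-x_i(0)\geq A_{d-1}(N)\qquad\text{for all }N\in\nat.
\]
\end{theorem}
\begin{proof}
We describe the reverse of a monotone graph, to which Proposition~\ref{pr:sim} is then applied.
The nodes are $q_2,\ldots,q_d$, and each has a loop of shift $-\ee_1$.
Node $q_2$ also has a loop of shift $2\ee_1-\ee_2$.
For $3\leq a\leq d$, there are an arc from $q_2$ to $q_a$ of shift $-\ee_a$, a loop at $q_a$ of shift $\ee_{a-1}-\ee_1$, and an arc back to $q_2$, whose shift is $0$ if $a=3$ and $\ee_1$ otherwise.
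All these arcs have weight $0$.
Finally, $q_2$ has a further loop of shift $-\ee_1$ and weight $1$.

Suppose that a circuit $c$ has $s(c)\geq0$.
We show that it avoids $q_a$ for $a=d,d-1,\ldots,3$.
If it avoids all nodes with a larger subscript, none of its arcs raises coordinate $a$, so it does not use the arc from $q_2$ to $q_a$.
If it visited $q_a$, it would then consist of loops at $q_a$, all of which lower coordinate $1$.
Thus $c$ consists of loops at $q_2$.
None of these raises coordinate $2$, which excludes the loop of shift $2\ee_1-\ee_2$, and the others lower coordinate $1$.
This is a contradiction.
So there is no non-empty tour, and the graph is consistent.

Next, for $3\leq a\leq d$ and $M\in\nat$, there is a path from $(q_2,M\ee_1+\ee_a)$ to $(q_2,A_{a-2}(M)\ee_1)$.
To see this, go to $q_a$, use the loop of shift $\ee_{a-1}-\ee_1$ exactly $M$ times, and return.
If $a=3$, the index is now $M\ee_2$, and $M$ loops at $q_2$ lead to $2M\ee_1$.
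If $a\geq4$, the index is $\ee_1+M\ee_{a-1}$.
Paths can be translated by non-negative vectors, so $M$ applications of the claim for $a-1$ lead to $A_{a-3}^M(1)\ee_1=A_{a-2}(M)\ee_1$.

Applying the claim $N$ times with $a=d$ leads from $(q_2,\ee_1+N\ee_d)$ to $(q_2,A_{d-1}(N)\ee_1)$.
The loop of weight $1$ then leads to $(q_2,0)$, with total weight $A_{d-1}(N)$.
Summing~\eqref{eq:prec} along the reversed path gives the inequality for $i=q_2$.
\end{proof}

\subsection{Example}\label{su:example}

Consider a line of cells ($d=2$) with two transitions and the following four places:
\[
\begin{array}{l|cccc}
\text{place}&t_1\to t_1&t_2\to t_2&t_1\to t_2&t_2\to t_1\\\hline
m(p)&(1,-1)&(1,-1)&(1,0)&(1,0)\\
\text{interval}&[1,+\infty]&[0,0]&[0,+\infty]&[0,+\infty]
\end{array}
\]
Its static graph is strongly connected.
With $\sigma=k_1+k_2$, the trajectory
\[
x_2(k)=\frac{\sigma(\sigma-1)}{2},\qquad x_1(k)=x_2(k)+k_1
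\]
is non-decreasing in $k_1$ and satisfies~\eqref{eq:dyn}, so the P-TEG is consistent.
A 1-periodic trajectory would need both $\lambda_1-\lambda_2\geq1$ and $\lambda_1-\lambda_2=0$.
By Theorem~\ref{th:gap}, every consistent trajectory therefore grows at least quadratically.

The example also shows why the algorithm has to refine its cone.
The loop of shift $(1,-1)$ and weight $1$ at $t_1$, together with the loop of shift $(-1,1)$ at $t_2$, is an element of the initial cone with positive weight.
No arc lowers $k_1+k_2$, so (R1) deletes all arcs of shift $(1,0)$ and leaves one block at each transition.
No remaining circuit has a non-negative, non-zero shift, so (R2) sets $J_1=\emptyset$.
Each block must now have shift zero on its own, and (R1) deletes the loop at $t_1$.
The weight vanishes on the final cone, which confirms consistency.

\section{Conclusions}\label{se:concl}

Tours of positive weight are the only obstruction to the consistency of $\nat^d$-periodic precedence constraints.
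Along a fixed chain of components, their flows are dense in a polyhedral cone that can be computed in polynomial time.
For multidimensional P-TEGs with loose initial conditions, this determines the complexity of consistency in every dimension.
Following the same computation along a path gives the worst-case growth of trajectories: linear, then quadratic, then level $d-1$ of the Ackermann hierarchy.

Three questions remain.
Our tests use linear programming, and we do not know whether they can be made strongly polynomial, as they can for $d=1$ with markings in unary.
The reduction of Theorem~\ref{th:hard} uses large numbers, so it leaves open the case of fixed $d\geq3$ with data in unary.
Finally, strict initial conditions, and boundary cells that differ from the others, are not covered by our results.

\end{document}
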